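# A cube-root barrier for Bayesian inference under a transport constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The D-BETEL posterior of Chakraborty, Bhattacharya and Pati is built from the maximum entropy weights that bring a sample within a given transport radius of a parametric model. We determine how accurately it can be made to locate the minimum distance parameter. For a smooth, correctly specified, one-parameter Gaussian family equipped with their ANDREW metric, no radius gives contraction at the true parameter faster than $n^{-1/3}$. This holds even if the radius is chosen with knowledge of the data and of the truth. The rate is attained, and we find the exact constants for the smallest posterior mean squared error and for the shortest equal-tailed credible interval that contains the truth.

The example rests on a general theorem for ANDREW with an elliptical centre and for the 2-Wasserstein metric with a translation family in any dimension. That theorem assumes a positive density, eighth moments, a non-degenerate minimum and a non-zero drift coefficient. It covers all radii that are not more than a fixed margin below the distance from the population to the model.

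**Keywords:** Credible interval; Empirical likelihood; Entropy; Lower bound; Posterior contraction; Wasserstein metric.

## 1 Introduction

A posterior distribution that tolerates model error should still give a useful account of uncertainty. The ordinary posterior can be miscalibrated under mis-specification (Kleijn and van der Vaart, 2012), and coarsening it (Miller and Dunson, 2019) trades precision for stability. The exponentially tilted empirical likelihood (ETEL) of Schennach (2005) has a better record. For correctly specified moment conditions, its posterior is asymptotically normal at the $n^{-1/2}$ scale with the right covariance (Chib et al., 2018). Similar results hold when the moment conditions are the first order conditions of a risk or divergence minimization problem (Tang and Yang, 2022; Wang et al., 2026).

Chakraborty et al. (2023) replace the moment conditions with a single inequality: the re-weighted sample must lie within distance $\varepsilon$ of a parametric guess $F_\theta$. They call the method D-BETEL, design a tractable transport metric named ANDREW for it, and select $\varepsilon$ from the data. They leave its second order properties open. Since $\varepsilon$ is the quantity being tuned, one would like to know what the best possible tuning can deliver.

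The closest earlier results concern other procedures. For mis-specified approximate Bayesian computation with root-$n$ summary statistics, Frazier et al. (2020) find a posterior of width $n^{-1/4}$ when the tolerance is within $O(n^{-1/2})$ of the minimal distance. They also show by example that, at a smaller tolerance, a parameter-dependent variance can pull the posterior away from the minimum distance parameter. A related mechanism operates here. Jacobs et al. (2026) study the penalized form of the D-BETEL optimization, express its weights through transport potentials, and use its optimal value as a loss to be bootstrapped. Neither work gives a contraction rate for D-BETEL or a lower bound that is uniform over the radius.

We show that the best rate can be $n^{-1/3}$, for the following reason. When the radius is just below the smallest distance from the sample to the model, the Lagrange multiplier $\lambda$ of the constraint is small. It acts as a temperature, so the posterior has variance of order $(n\lambda)^{-1}$. It also tilts the sample, which moves the posterior by order $\lambda$ unless a certain covariance vanishes. The two effects balance at $\lambda\asymp n^{-1/3}$. Section 2 makes this exact, for radii above or slightly below the minimal distance.

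It would be natural to blame mis-specification, or to hope that a much smaller radius does better. Section 3 rules out both in a Gaussian example. There the model is correct and the minimum ANDREW estimator is root-$n$ consistent for the true parameter, yet the barrier holds over all radii.

## 2 The D-BETEL at an arbitrary radius

Let $x_1,\dots,x_n$ be independent draws from $P$ on $\mathbb R^d$, with empirical measure $P_n$. For a probability vector $w$, write $\nu_w=\sum_i w_i\delta_{x_i}$, and let $u=(1/n,\dots,1/n)$. We write $\nu f$ for $\int f\,d\nu$ and work with the squared quantities
$$G(\theta,\nu)=\mathrm D^2[F_\theta,\nu],\qquad r=\varepsilon^2 .$$
The D-BETEL weights, likelihood and posterior are
$$w(\theta,r)=\operatorname*{argmin}_{w:\,G(\theta,\nu_w)\le r}\mathrm{KL}(w\|u),\qquad L_r(\theta)=\prod_{i=1}^n w_i(\theta,r),\qquad \Pi_{n,r}(d\theta)\propto L_r(\theta)\pi(\theta)\,d\theta .$$
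We set $L_r(\theta)=0$ if the constraint is infeasible. Infima and suprema over $r$ run over values for which the posterior exists.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact, and
$$G(\theta,\nu)=g_0(\theta)+\sum_{k=1}^K W_2^2\big(\mathrm{law}\{\mu_k(\theta)+\sigma_k(\theta)Z_k\},\ \nu\circ B_k^{-1}\big).\tag{2.1}$$
The $B_k:\mathbb R^d\to\mathbb R^{d_k}$ are surjective linear maps whose kernels have trivial intersection. The $Z_k$ are centred and have finite eighth moments. The functions $g_0$, $\mu_k$ and $\sigma_k>0$ are $C^2$ near $\Theta$, and $\sigma_k$ is constant whenever $d_k\ge2$.

This covers $\mathrm D=W_2$ with a translation family. It also covers ANDREW with a smoothly parametrized elliptical centre that has eighth moments. With one component, the entropic restriction in Definition 3 of Chakraborty et al. (2023) is vacuous, and the calculation in the proof of their Theorem 3 gives
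$$G(\theta,\nu)=\int|x-\mu(\theta)|^2\,d\nu+\operatorname{tr}\operatorname{Cov}(F_\theta)+\sum_{j=1}^dW_2^2(F_{\theta,j},\nu_j).\tag{2.2}$$
Here $\mu(\theta)$ is the mean of $F_\theta$ and the subscript $j$ denotes a marginal. We use the same formula when $\nu$ is not discrete. Translates of a fixed $K_0$-component elliptical mixture with eighth moments are also covered if the entropic budget is at least $\log K_0$; one of the $Z_k$ is then discrete.

**Assumption 2.** $P$ has a positive Lebesgue density and a finite eighth moment. The function $G(\cdot,P)$ has a unique minimizer $\theta^*$, which is interior to $\Theta$ and has positive definite Hessian $H$. The prior density $\pi$ is bounded, and is continuous and positive at $\theta^*$.

Let $U_k$ be the convex function whose gradient transports $P\circ B_k^{-1}$ to the law of $Z_k$. It exists and is unique up to a constant (Villani, 2003, Theorem 2.12; del Barrio and Loubes, 2019, Corollary 2.2). The first variation of $G(\theta,\cdot)$ at $P$ is
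$$\varphi_\theta(x)=\sum_k\big\{|B_kx-\mu_k(\theta)|^2-2\sigma_k(\theta)U_k(B_kx)\big\}.\tag{2.3}$$
Put $\varphi=\varphi_{\theta^*}-P\varphi_{\theta^*}$ and $\psi=\nabla_\theta\varphi_\theta|_{\theta^*}$, and define
$$v=P\varphi^2,\qquad \xi=P(\varphi\psi),\qquad b=H^{-1}\xi .$$
We call $b$ the *drift*. Note that $\xi$ is half the gradient of $\operatorname{Var}_P(\varphi_\theta)$ at $\theta^*$, and that $b\ne0$ implies $v>0$.

Finally, let $\hat\theta_n$ minimize $G(\cdot,P_n)$, and put $\hat r_n=G(\hat\theta_n,P_n)$ and $r^*=G(\theta^*,P)$. Under Assumptions 1 and 2, $\hat\theta_n-\theta^*=O_P(n^{-1/2})$; see Lemma S5.

### 2.1 Three regimes for the posterior

The posterior is governed by how far the radius falls short of $\hat r_n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $v>0$. There is $\eta_0>0$ such that, with probability one, the following statements hold for every sequence $r_n$. Write $\lambda_n=(\hat r_n-r_n)/v$.*

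*(i) If $\sqrt n\,\lambda_n$ is bounded above, the density of $\Pi_{n,r_n}$ is uniformly $O(n^{p/4})$.*

*(ii) If $\sqrt n\,\lambda_n\to\infty$ and $\lambda_n=O(n^{-1/3})$, the posterior law of*
$$\sqrt{n\lambda_n}\,\big(\theta-\hat\theta_n-\lambda_nb\big)$$
*converges to $\mathrm N(0,H^{-1})$ in total variation, together with its first two moments.*

*(iii) If $b\neq0$, $n^{1/3}\lambda_n\to\infty$ and $\lambda_n\le\eta_0$, then $\Pi_{n,r_n}(|\theta-\hat\theta_n|\le Rn^{-1/3})\to0$ for every $R>0$.*

The exceptional null set does not depend on the sequence $r_n$. The theorem therefore applies to radii computed from the data in any way.

### 2.2 The cube-root barrier

When $p=1$, let $I_{n,r}$ be the equal-tailed credible interval of fixed level $1-\alpha$, and let $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $b\ne0$. There is $\eta>0$ such that, with $\mathcal R=[r^*-\eta,\infty)$, the following limits hold in probability. For every $\delta_n=o(n^{-1/3})$,*
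$$\sup_{r\in\mathcal R}\Pi_{n,r}(|\theta-\theta^*|\le\delta_n)\to0.\tag{2.4}$$
*The smallest posterior mean squared error satisfies*
$$n^{2/3}\inf_{r\in\mathcal R}\int|\theta-\theta^*|^2\,\Pi_{n,r}(d\theta)\to3\Big(\frac{|b|\operatorname{tr}H^{-1}}2\Big)^{2/3}.\tag{2.5}$$
*If $p=1$, the shortest credible interval that contains $\theta^*$ satisfies*
$$n^{1/3}\inf\big\{|I_{n,r}|:r\in\mathcal R,\ \theta^*\in I_{n,r}\big\}\to2\Big(\frac{z^2|b|}{H}\Big)^{1/3}.\tag{2.6}$$

The optimization over $r$ takes place after the data are seen, so these are bounds on an oracle. The lower bounds in (2.4) and (2.5) also apply to any weighted average of the posteriors over $r\in\mathcal R$.

The rate itself needs no oracle: it is attained by $r_n=\hat r_n-n^{-1/3}$. More generally, if $r_n=\hat r_n-vtn^{-1/3}$ with $t>0$, the posterior law of $n^{1/3}(\theta-\theta^*)$ tends to the non-random limit $\mathrm N(tb,H^{-1}/t)$. For $p=1$, the coverage of $I_{n,r_n}$ therefore tends to one if $t^3<z^2/(Hb^2)$ and to zero if $t^3>z^2/(Hb^2)$.

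## 3 Examples

### 3.1 Mean of a skewed population

Let $\mathrm D=W_2$, and let $F_\theta$ be the law of $\theta+\sigma Z$ with $\sigma>0$ fixed. Take $Z$, $P$ and $\pi$ as in the assumptions, with the mean of $P$ interior to $\Theta$. Then $\theta^*$ is that mean and $H=2I$. For $X\sim P$,
$$b=-\mathrm E\big[(X-\theta^*)|X-\theta^*|^2\big]+2\sigma\operatorname{Cov}\{X,U_1(X)\},$$
where $U_1$ does not depend on $\sigma$.

If the third moment vector in this formula is non-zero, Theorem 2 applies for all but at most one value of $\sigma$. The same argument works for ANDREW with centre $\mathrm N(\theta,\sigma^2I)$. The condition holds for the skew-normal laws used in the simulations of Chakraborty et al. (2023).

### 3.2 A correctly specified Gaussian model

Suppose $P=F_{\theta_0}$ in (2.2). The first and last terms are stationary at $\theta_0$, so the minimum ANDREW parameter can equal $\theta_0$ only if the total variance is stationary there too. We grant the method this advantage, and estimate how a known total variance is shared between two coordinates. Let
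$$F_\theta=\mathrm N_2\big(0,\ \chi(\theta)\operatorname{diag}(\theta,1-\theta)\big),\qquad P=F_{\theta_0},$$
in one of two versions.

*Model A.* Here $\chi\equiv1$, $\Theta$ is a compact subinterval of $(0,1)$, and $\theta_0\ne1/2$ is an interior point.

*Model B.* Here $\chi(\theta)=1-4(3/4-\theta)_+^3$, $\Theta=[0.5,0.95]$, and $\theta_0\in[0.8,0.9]$.

The two families coincide near $\theta_0$. In Model A the constraint is infeasible for all $\theta$ when $r\le3/2$.

**Theorem 3.** *Let $\mathrm D$ be ANDREW, and let the prior density be continuous and positive on $\Theta$. In both models,*
$$\theta^*=\theta_0,\qquad H^{-1}=2\theta_0(1-\theta_0),\qquad b=2\theta_0(1-\theta_0)(1-2\theta_0).$$
*In Model A, the limits (2.4)–(2.6) hold with $\mathcal R=[3/2+\delta,\infty)$ for every $\delta\in(0,1/2)$. In Model B, they hold with $\mathcal R=(0,\infty)$. In particular, in Model B,*
$$n^{2/3}\inf_{r>0}\int(\theta-\theta_0)^2\,\Pi_{n,r}(d\theta)\to3\big\{2\theta_0^2(1-\theta_0)^2|1-2\theta_0|\big\}^{2/3}\quad\text{in probability.}$$

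The ordinary posterior contracts at rate $n^{-1/2}$ in these regular models. In Model B, every equal-tailed D-BETEL interval that contains the truth is thus longer than the ordinary one by a factor of order at least $n^{1/6}$.

The cause is the first term of (2.2), which comes from restricting the couplings. It rewards shrinking the sample towards its centre even when the model fits perfectly. The cheapest such shrinkage acts more strongly on the coordinate with the larger variance, which biases $\theta$ towards $1/2$. The factor $\chi$ in Model B is used only to handle radii that approach the feasibility threshold $3/2$.

## 4 Discussion

The radius of D-BETEL controls both the spread and the displacement of the posterior. Theorem 3 shows that no tuning rule can give a general root-$n$ contraction theorem for D-BETEL with ANDREW. This remains so if one considers only correct models in which the minimum distance estimator is root-$n$ consistent.

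The results have limits. They concern the posterior and its credible intervals, and a point summary may converge faster. They give no lower bound for all radii when $b=0$, as happens in symmetric location problems or for $W_2$ under a correct model. Theorem 2 does not cover radii far below $r^*$. In Model A we have not treated radii that decrease to $3/2$. Mixtures whose component parameters are all unknown fall outside Assumption 1.

## Supplemental Document

The supplement following the references contains all proofs.

---

# Supplementary material

Section S1 proves Theorems 1 and 2, and Section S2 proves Theorem 3. The lemmas they use are proved in Sections S3 and S4, independently of the theorems.

## S1 Proofs of Theorems 1 and 2

### S1.1 Preliminaries

Call a deterministic sequence of samples *regular* if their sizes $n$ tend to infinity and $W_8(P_n,P)\to0$. An i.i.d. sequence is almost surely regular, and subsequences of regular sequences are regular. Except in Lemma S5, we argue along a fixed regular sequence. The letters $c,C$ denote positive constants that do not depend on $n$, and bounds are asserted for large $n$.

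Let $T_k(\nu)=\max\mathrm E\langle B_kX,Z_k\rangle$, where the maximum is over couplings with $X\sim\nu$. Expanding the squares in (2.1) gives a finite sum
$$G(\theta,\nu)=a_0(\theta)+\sum_ja_j(\theta)A_j(\nu)\tag{S.1}$$
with $C^2$ coefficients. Each $A_j$ is either $\nu\mapsto\nu q$ for a polynomial $q$ of degree at most two, or one of the $T_k$. Set $A_j'=q$ or $A_j'=U_k\circ B_k$ accordingly. Then $\varphi_\theta-\sum_ja_j(\theta)A_j'$ is constant in $x$.

Each $A_j$ is $W_2$-continuous, so $G(\cdot,P_n)\to G(\cdot,P)$ in $C^2$. Hence $\hat\theta_n\to\theta^*$, $\hat r_n\to r^*$, and
$$G(\hat\theta_n+h,P_n)-\hat r_n=\tfrac12h^{\mathsf T}Hh+o(|h|^2)\qquad(h\to0,\ n\to\infty).\tag{S.2}$$
Given $r_n$, define
$$M_n(\theta)=-n^{-1}\log\{n^nL_{r_n}(\theta)\}=\mathrm{KL}\big(u\,\|\,w(\theta,r_n)\big)\in[0,\infty].$$
The posterior density is proportional to $\pi e^{-nM_n}$. We often write $\lambda$ for $\lambda_n$.

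### S1.2 Proof of Theorem 1

**Part (i).** For $|h|\le n^{-1/4}$, (S.2) gives $G(\hat\theta_n+h,P_n)-r_n\le Cn^{-1/2}$. By Lemma S4(a), $nM_n\le C$ on this ball. Thus $\int\pi e^{-nM_n}\ge cn^{-p/4}$, while $\pi e^{-nM_n}\le C$ everywhere.

**Part (ii).** Choose $c_0>0$ with $H\succeq4c_0I$, and put $C_0=1+|\xi|^2/(2c_0)$. We claim that, for large $n$ and all $\hat\theta_n+h\in\Theta$,
$$M_n(\hat\theta_n+h)-M_n(\hat\theta_n)\ge c_0\lambda|h|^2-C_0\lambda^3.\tag{S.3}$$
A sequence of violations would have a subsequence of one of three kinds.

- If $|h|^2=o(\lambda)$, then (S.3) follows from Lemma S4(b) and the bound $\lambda^2|\xi||h|\le c_0\lambda|h|^2/2+|\xi|^2\lambda^3/(2c_0)$.
- If $h\to0$ and $|h|^2\ge c\lambda$, let $q$ be the left side of (S.2), so that $q\ge c'\lambda$. By Lemma S4(a), the left side of (S.3) is $(1+o(1))(2v\lambda q+q^2)/(2v)$. This is at least $(2c_0+o(1))\lambda|h|^2$.
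- If $h$ has a non-zero limit, the left side of (S.3) stays above a positive constant by Lemma S4(a) and (c). The right side tends to zero.

This proves the claim.

Now put $h=\lambda b+y/\sqrt{n\lambda}$. For fixed $y$ we have $|h|^2=o(\lambda)$ and $n(\lambda|h|^2+\lambda^3)=O(1)$. Lemma S4(b) gives
$$\pi(\hat\theta_n+h)\exp\Big[-n\{M_n(\hat\theta_n+h)-M_n(\hat\theta_n)\}-\tfrac12n\lambda^3b^{\mathsf T}Hb\Big]\to\pi(\theta^*)e^{-y^{\mathsf T}Hy/2}.$$
By (S.3), the left side is at most $Ce^{-c_0|y|^2/2}$. Dominated convergence, with weight $1+|y|^2$, proves (ii).

**Part (iii).** Let $\Psi(y)=y^{\mathsf T}Hy/2-\xi^{\mathsf T}y$. Since $\Psi(b)<\Psi(0)$, there is $\gamma>0$ such that
$$\sup_{|y-b|\le\gamma}\Psi(y)\le\inf_{|y|\le\gamma}\Psi(y)-2\gamma .$$
If $0<\lambda\to0$, Lemma S4(b) shows that eventually
$$\sup_{|h-\lambda b|\le\gamma\lambda}M_n(\hat\theta_n+h)\le\inf_{|h|\le\gamma\lambda}M_n(\hat\theta_n+h)-\gamma\lambda^3<\infty.\tag{S.4}$$

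In fact there is $\eta_0>0$ such that, along every regular sequence, (S.4) holds for large $n$ and all $\lambda\in(0,\eta_0]$. Otherwise, for each $k$ we could pick a violation with $n\ge k$, $W_8(P_n,P)\le1/k$ and $\lambda\le1/k$. These samples would form a regular sequence contradicting the previous paragraph.

Decrease $\eta_0$ so that, for large $n$, both balls in (S.4) lie where $\pi$ is bounded away from zero. They have equal volume, so
$$\Pi_{n,r_n}(|\theta-\hat\theta_n|\le\gamma\lambda)\le Ce^{-\gamma n\lambda^3}.$$
Since $n^{1/3}\lambda\to\infty$, part (iii) follows. ∎

### S1.3 Proof of Theorem 2

By Lemma S5, $W_8(P_n,P)+n^{1/3}|\hat\theta_n-\theta^*|\to0$ in probability. It is therefore enough to prove the limits along every deterministic sequence of samples for which this quantity tends to zero.

Take $\eta=v\eta_0/2$ and any $r_n\in\mathcal R$. Then $\lambda_n\le\eta_0$ for large $n$. Pass to a subsequence on which $n^{1/3}\lambda_n\to t\in[-\infty,\infty]$.

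**Step 1 (radii of the wrong order).** Suppose $t\notin(0,\infty)$. Then
$$\Pi_{n,r_n}(|\theta-\theta^*|\le Rn^{-1/3})\to0\quad\text{for every }R.\tag{S.5}$$
For $t=\infty$ this is Theorem 1(iii). For $t\le0$, every subsequence has a further subsequence covered by (i) or (ii). Under (i), the probability is $O(n^{p/4-p/3})$. Under (ii), the rescaled ball has radius $R(n^{1/3}\lambda_n)^{1/2}\to0$.

When (S.5) holds, $n^{2/3}$ times the posterior mean squared error tends to infinity. So does $n^{1/3}$ times the length of any interval of mass $1-\alpha$ that contains $\theta^*$.

**Step 2 (the critical order).** If $t\in(0,\infty)$, Theorem 1(ii) shows that the posterior law of $n^{1/3}(\theta-\theta^*)$ tends to $\mathrm N(tb,H^{-1}/t)$, with second moments. This limit has no atom. Together with Step 1, that proves (2.4).

The limiting second moment is
$$t^2|b|^2+t^{-1}\operatorname{tr}H^{-1}.$$
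It is smallest at $t^3=\operatorname{tr}H^{-1}/(2|b|^2)$, where it equals the constant in (2.5). Every $t>0$ is attained by $r_n=\hat r_n-vtn^{-1/3}$, which eventually lies in $\mathcal R$. This proves (2.5).

For $p=1$, the endpoints of $n^{1/3}(I_{n,r_n}-\theta^*)$ tend to $tb\pm z/\sqrt{tH}$. Let $t_*^3=z^2/(Hb^2)$. The interval eventually contains $\theta^*$ if $t<t_*$, and eventually excludes it if $t>t_*$. The infimum of the limiting lengths is thus $2z/\sqrt{t_*H}$, which is the constant in (2.6). ∎

## S2 Proof of Theorem 3

Let $\sigma(\theta)=\sqrt{\chi(\theta)}\,(\sqrt\theta,\sqrt{1-\theta})$, and put $\sigma_0=\sigma(\theta_0)$ and $m(\theta)=\sigma(\theta)/2$. Completing the square in (2.2) gives
$$G(\theta,\nu)=\tfrac32\chi(\theta)+2S(\theta,\nu),\qquad S(\theta,\nu)=\sum_{j=1}^2W_2^2\big(\mathrm N(0,m_j(\theta)^2),\nu_j\big).\tag{S.6}$$
For discrete $\nu$ we have $S>0$, so $\theta$ is infeasible when $r\le3\chi(\theta)/2$.

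**Step 1 (the constants).** Let $\Delta$ be the angle between $\sigma(\theta)$ and $\sigma_0$. Then
$$G(\theta,P)=1+\chi+|\sigma(\theta)-\sigma_0|^2=2+2\sqrt\chi\,(\sqrt\chi-\cos\Delta).$$
Where $\chi=1$, this exceeds 2 unless $\theta=\theta_0$. In Model B with $1/2\le\theta<3/4$, the Cauchy–Schwarz inequality gives
$$\sin\Delta=\frac{\theta_0-\theta}{\sqrt{\theta_0(1-\theta)}+\sqrt{\theta(1-\theta_0)}}\ge\theta_0-\theta .$$
Hence $\sin^2\Delta>(3/4-\theta)^2\ge1-\chi$, and again $G(\theta,P)>2$.

Thus $\theta^*=\theta_0$ and $r^*=2$. Differentiating twice gives $H=\{2\theta_0(1-\theta_0)\}^{-1}$. The marginal potentials are $x_j^2/(2\sigma_{0j})$, so
$$\varphi=|x|^2-1,\qquad\psi=-\frac{x_1^2}{2\theta_0}+\frac{x_2^2}{2(1-\theta_0)},\qquad\xi=1-2\theta_0 .$$
Theorem 2 therefore applies. In view of its proof, it remains to establish (S.5) for sequences $r_n\in\mathcal R$ with $r_n\to r<2$.

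**Step 2 (a better parameter exists).** If $r<3/2$, a neighbourhood of $\theta_0$ is infeasible and (S.5) is immediate. Otherwise we find $\theta_1\in\Theta$ and numbers $M'<M''$ such that
$$\limsup M_n(\theta_n')\le M'<M''\le\liminf M_n(\theta_n)\quad\text{whenever }\theta_n'\to\theta_1,\ \theta_n\to\theta_0.\tag{S.7}$$
For $3/2<r<2$, this follows from Lemmas S6 and S7, with $\theta_1$ close to $\theta_0$.

The case $r=3/2$ arises only in Model B. Along any subsequence on which $\theta_n\to\theta_0$ is feasible, (S.6) forces the first marginal of $\nu_{w(\theta_n,r_n)}$ to tend to $\mathrm N(0,\sigma_{01}^2/4)$. Relative entropy decreases under marginalization and is jointly weakly lower semicontinuous. Therefore
$$\liminf M_n(\theta_n)\ge\mathrm{KL}\big(\mathrm N(0,1)\,\|\,\mathrm N(0,1/4)\big)=\tfrac32-\log2 .$$
Lemmas S6 and S8 now give (S.7) with $\theta_1=1/2$.

**Step 3 (conclusion).** The $n^{-1/4}$-neighbourhoods of $\theta_0$ and $\theta_1$ in $\Theta$ have comparable prior mass. By (S.7), the posterior mass of the first is $O(e^{-cn})$. This implies (S.5). ∎

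## S3 Auxiliary results for the proofs of Theorems 1 and 2

The convergence assertion in the first lemma is a version of Theorem 2.8 of del Barrio and Loubes (2019). We give a proof because we assume only weak convergence and need the accompanying bounds.

**Lemma S1.** *Let $Z$ have a finite eighth moment, and let $T(w)=\max\mathrm E\langle X,Z\rangle$ over couplings with $X\sim\nu_w$. Suppose all $w_i>0$ and $\nu_w\to Q$ weakly, where $Q$ has a positive density and a finite second moment. Let $U$ be a convex function whose gradient transports $Q$ to the law of $Z$.*

*Up to an additive constant, any supergradient of the concave function $T$ at $w$ has the form $(U_n(x_i))_i$, where $U_n$ is convex and $U_n\to U$ locally uniformly. Moreover, there are $y_i\ge0$ such that*
$$-C(1+|x_i|)\le U_n(x_i)\le C+y_i(1+|x_i|),\qquad\sum_iw_iy_i^8\le\mathrm E|Z|^8.\tag{S.8}$$

*Proof.* Let $\zeta$ be the supergradient, and put $V(y)=\max_i\{\langle x_i,y\rangle-\zeta_i\}$. Then
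$$T(w)-\zeta^{\mathsf T}w=\max_{w'}\{T(w')-\zeta^{\mathsf T}w'\}=\mathrm EV(Z).$$
An optimal coupling is therefore carried by pairs $(x_i,y)$ with $V(y)=\langle x_i,y\rangle-\zeta_i$. Let $U_n$ be the Legendre transform of $V$. Since $w_i>0$, we have $U_n(x_i)=\zeta_i$, and the coupling is carried by the graph of $\partial U_n$. Take $y_i$ to be the least norm of an element of $\partial U_n(x_i)$. This gives the moment bound.

Every fixed open ball has $\nu_w$-mass bounded away from zero, so it contains a point $x_i$ with $y_i$ bounded. Choose such a point $x_\circ$ in the unit ball, and normalize $U_n(x_\circ)=0$. The subgradient inequalities at $x_\circ$ and at $x_i$ give $U_n(x)\ge-C(1+|x|)$ and $U_n(x_i)\le y_i(1+|x_i|)$.

Choose such points also near the vertices of a large simplex. By convexity, $U_n$ is then bounded on each fixed ball for large $n$. Every subsequence thus has a further subsequence along which $U_n$ converges locally uniformly and the couplings converge weakly. The limit coupling is carried by the subdifferential of the limit function. By uniqueness of the potential, that function is $U$ plus a constant. Adding bounded constants so that $U_n(0)=U(0)$ completes the proof. ∎

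For $\lambda\ge0$, let $w^{\theta,\lambda}$ minimize $\mathrm{KL}(w\|u)+\lambda G(\theta,\nu_w)$ over the simplex. The objective is continuous and strictly convex, so the minimizer is unique and continuous in $\lambda$. It equals $w(\theta,r)$ when $G(\theta,\nu_{w^{\theta,\lambda}})=r$. For $W_2$, the exponential form of these weights appears in Jacobs et al. (2026, Theorem 3.1). We need uniform moment bounds for the exponent.

**Lemma S2.** *Let $\theta_n\to\theta$, $\lambda_n>0$ and $w=w^{\theta_n,\lambda_n}$. Suppose $\nu_w\to Q$ weakly, with $Q$ as in Lemma S1. Then $nw_i=e^{-\lambda_nf_n(x_i)}$ for functions $f_n$ such that, with $\omega_i=\max(w_i,1/n)$,*
$$\sum_i\omega_i\{|x_i|^8+f_n(x_i)^4\}\le C.\tag{S.9}$$
*After subtracting bounded constants, $f_n$ converges locally uniformly to the function (2.3) formed with $Q$ in place of $P$.*

*Proof.* If some $w_i$ were zero, moving towards $u$ would decrease the entropy term with infinite slope and increase the convex function $G$ at most linearly. So all $w_i>0$.

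The optimality condition and Lemma S1 give $\log(nw_i)=-\lambda_n\{g_n(x_i)-\kappa_n\}$ for a constant $\kappa_n$, where
$$g_n(x)=\sum_k\big\{|B_kx-\mu_k(\theta_n)|^2-2\sigma_k(\theta_n)U_{k,n}(B_kx)\big\}.$$
Let $y_i$ be the maximum over $k$ of the numbers in (S.8). Then $\sum_iw_iy_i^8\le C$. Since the kernels of the $B_k$ have trivial intersection,
$$c|x_i|^2-C(1+y_i^2)\le g_n(x_i)\le C(1+|x_i|^2).$$
Both $\mathrm{KL}(w\|u)$ and $\mathrm{KL}(u\|w)$ are non-negative, so
$$-C\le\nu_wg_n\le\kappa_n\le P_ng_n\le C.$$

Put $f_n=g_n-\kappa_n$. If $f_n(x_i)\ge0$, then $\omega_i=1/n$ and $f_n(x_i)\le C(1+|x_i|^2)$. If $f_n(x_i)<0$, then $\omega_i=w_i$ and $|x_i|^2+|f_n(x_i)|\le C(1+y_i^2)$. Summing the two cases gives (S.9). The convergence follows from Lemma S1. ∎

**Lemma S3.** *Let $\theta_n\to\theta^*$, $0<\lambda\to0$ and $w=w^{\theta_n,\lambda}$. Then*
$$A_j(\nu_w)-A_j(P_n)=-\lambda P(\varphi A_j')+o(\lambda),\tag{S.10}$$
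$$\mathrm{KL}(u\|w)=\tfrac12v\lambda^2+o(\lambda^2),\qquad \mathrm{KL}(u\|w)-\mathrm{KL}(w\|u)=\tfrac16\lambda^3P\varphi^3+o(\lambda^3).\tag{S.11}$$

*Proof.* Comparison with $u$ gives $\mathrm{KL}(w\|u)\le C\lambda$. By Pinsker's inequality $\|w-u\|_1\to0$, so Lemma S2 applies with $Q=P$. Pass to a subsequence on which $f_n\to f$ locally uniformly, where $f-\varphi$ is constant.

By the mean value theorem, $w_i-1/n=-\lambda f_n(x_i)\tilde w_i$ with $\tilde w_i$ between $w_i$ and $1/n$. Thus $\sum_i\tilde w_i\delta_{x_i}\to P$ weakly, and $\tilde w_i\le\omega_i$. Suppose $q_n$ is bounded in $L^4(\omega)$ and converges locally uniformly to a continuous $q$. By (S.9), $f_nq_n$ is bounded in $L^2(\omega)$. Uniform integrability then gives
$$\lambda^{-1}\sum_i(w_i-1/n)q_n(x_i)\to-P(fq).\tag{S.12}$$
Taking $q_n=1$ shows that $f=\varphi$. Taking polynomials proves (S.10) for the linear functionals.

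For $T_k$, put $w^s=(1-s)u+sw$, and let $U^s_n$ be a potential from Lemma S1 at $w^s$. By concavity,
$$T_k(\nu_w)-T_k(P_n)=\int_0^1\sum_i(w_i-1/n)\,U_n^s(B_kx_i)\,ds .$$
Lemma S1 applies along every sequence $s_n$, so its conclusions are uniform in $s$. Since $\omega_i\le w_i^s/\min(s,1-s)$, the bounds (S.8) and (S.9) give
$$\|U_n^s\circ B_k\|_{L^4(\omega)}\le C\min(s,1-s)^{-1/8}.$$
This is integrable in $s$. Applying (S.12) for each $s$, and then dominated convergence, proves (S.10) for $T_k$.

Finally, put $y=\lambda f_n$, so that $P_ne^{-y}=1$. Then
$$\mathrm{KL}(u\|w)=P_n(e^{-y}-1+y),\qquad\mathrm{KL}(u\|w)-\mathrm{KL}(w\|u)=P_n\{(2+y)e^{-y}-2+y\}.$$
The first integrand is $y^2/2+O(|y|^3\max(1,e^{-y}))$, and the second is $y^3/6+O(y^4\max(1,e^{-y}))$. By (S.9), the remainders contribute $O(\lambda^3)$ and $O(\lambda^4)$ respectively, and $P_nf_n^l\to P\varphi^l$ for $l=2,3$. This proves (S.11). ∎

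**Lemma S4.** *Suppose $v>0$. Put $e_n(\theta)=G(\theta,P_n)-r_n$ and $\lambda=(\hat r_n-r_n)/v$.*

*(a) If $\theta_n\to\theta^*$ and $e_n(\theta_n)_+\to0$, then $M_n(\theta_n)=(1+o(1))\,e_n(\theta_n)_+^2/(2v)$.*

*(b) If $0<\lambda\to0$ and $|h|^2=o(\lambda)$, then*
$$M_n(\hat\theta_n+h)-M_n(\hat\theta_n)=\tfrac12\lambda h^{\mathsf T}Hh-\lambda^2\xi^{\mathsf T}h+o(\lambda|h|^2+\lambda^3).$$

*(c) If $\lambda\to0$ and $\theta_n\to\theta\ne\theta^*$, then $\liminf M_n(\theta_n)>0$.*

*Proof.* (a) If $e=e_n(\theta_n)\le0$, the weights are uniform and $M_n(\theta_n)=0$. Suppose $e>0$. By (S.1) and (S.10), a multiplier $\ell\to0$ lowers $G(\theta_n,\cdot)$ by $v\ell+o(\ell)$. The choice $\ell=2e/v$ therefore lowers it by more than $e$. By continuity, some $\ell\in(0,2e/v)$ lowers it by exactly $e$, and this multiplier satisfies $\ell\sim e/v$. Now apply (S.11).

(b) Put $\theta=\hat\theta_n+h$. Let $w,w'$ be the constrained weights at $\theta,\hat\theta_n$, and let $\ell,\ell'$ be their multipliers. By (S.2) and the proof of (a), $\ell\sim\ell'\sim\lambda$.

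Write $\Gamma(w)=G(\theta,\nu_w)-G(\hat\theta_n,\nu_w)$. Both constraints are active. Testing each Lagrangian against the minimizer of the other gives
$$\ell'\,\Gamma(w)\le\mathrm{KL}(w\|u)-\mathrm{KL}(w'\|u)\le\ell\,\Gamma(w').$$
By (S.1), (S.2) and (S.10), both $\Gamma(w)$ and $\Gamma(w')$ equal
$$\tfrac12h^{\mathsf T}Hh-\lambda\xi^{\mathsf T}h+o(|h|^2+\lambda|h|).$$
Hence $\mathrm{KL}(w\|u)-\mathrm{KL}(w'\|u)$ has the asserted expansion. By (S.11), reversing both divergences changes this difference by $(\ell^3-\ell'^3)P\varphi^3/6+o(\lambda^3)=o(\lambda^3)$.

(c) If $M_n(\theta_n)\to0$ along a subsequence, Pinsker's inequality shows that the weighted measures tend weakly to $P$. Weak lower semicontinuity of transport costs gives $G(\theta,P)\le\lim r_n=r^*$. This contradicts Assumption 2. ∎

**Lemma S5.** *Under Assumptions 1 and 2, $\hat\theta_n-\theta^*=O_P(n^{-1/2})$.*

*Proof.* By consistency and convergence of the Hessians, it is enough to show that $\nabla G(\theta^*,P_n)=O_P(n^{-1/2})$. The polynomial terms in (S.1) are sample means. The functional $T_k$ enters the gradient only if $d_k=1$.

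For such $k$, let $F$ and $F_n$ be the population and empirical distribution functions of $B_kX$. Let $I(s)$ be the integral of the quantile function of $Z_k$ over $(s,1)$. The quantile coupling gives $T_k(P)=\int I(F(x))\,dx$, and likewise for $P_n$.

The function $I$ is concave and vanishes at 0 and 1. Writing $\bar s=\min(s,1-s)$, Hölder's inequality gives $I(s)\le C\bar s^{7/8}$. Concavity then gives $|I(s')-I(s)|\le C\bar s^{-1/8}|s'-s|$. Consequently
$$\mathrm E|T_k(P_n)-T_k(P)|\le Cn^{-1/2}\int\min(F,1-F)^{3/8}\,dx .$$
The integral is finite because $P$ has an eighth moment. ∎

## S4 Auxiliary results for the proof of Theorem 3

Let $J(t)=(t^2-1)/2-\log t$. For $Q=\mathrm N_2(0,\operatorname{diag}(s_1^2,s_2^2))$ and $t_j=s_j/\sigma_{0j}$,
$$\mathrm{KL}(Q\|P)=\sum_jJ(t_j),\qquad\mathrm{KL}(P\|Q)=\sum_jJ(1/t_j),\qquad S(\theta,Q)=|s-m(\theta)|^2 .$$
For $3\chi(\theta)/2<r<2$, put $\rho^2=\{r-3\chi(\theta)/2\}/2$. Let $Q_{\theta,r}$ be the Gaussian of this form that minimizes $\mathrm{KL}(Q\|P)$ subject to $|s-m(\theta)|\le\rho$, and put
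$$M(\theta,r)=\mathrm{KL}(P\|Q_{\theta,r}).$$
The constraint is active because $G(\theta,P)\ge2>r$. Thus, for some $\ell>0$,
$$\frac1{s_j}-\frac{s_j}{\sigma_{0j}^2}=2\ell(s_j-m_j),\qquad|s-m|=\rho.\tag{S.13}$$

**Lemma S6.** *If $\theta_n\to\theta$ and $r_n\to r\in(3\chi(\theta)/2,\,2)$, then $M_n(\theta_n)\to M(\theta,r)$.*

*Proof.* Write $Q=Q_{\theta,r}$. We first show that $Q$ is optimal among all feasible measures. We have
$$(x-y)^2\ge(1-m_j/s_j)x^2+(1-s_j/m_j)y^2,$$
with equality at $y=m_jx/s_j$. Integrating gives
$$S(\theta,\nu)-S(\theta,Q)\ge\sum_j(1-m_j/s_j)\int x_j^2\,d(\nu-Q).$$
By (S.13), $\log(dQ/dP)=\text{const}-\ell\sum_j(1-m_j/s_j)x_j^2$. Every $\nu$ with $G(\theta,\nu)\le r$ therefore satisfies the Pythagorean inequality of Csiszár (1975),
$$\mathrm{KL}(\nu\|P)\ge\mathrm{KL}(\nu\|Q)+\mathrm{KL}(Q\|P).\tag{S.14}$$

Next fix $\delta>0$. Move $s$ slightly towards $m$, truncate the resulting density ratio at a high level, and renormalize. This gives $Q'=gP$, with $g$ bounded, positive and continuous, such that
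$$G(\theta,Q')<r,\qquad\mathrm{KL}(Q'\|P)<\mathrm{KL}(Q\|P)+\delta.$$
The weights $w_i'\propto g(x_i)$ satisfy $G(\theta_n,\nu_{w'})\to G(\theta,Q')$ and $\mathrm{KL}(w'\|u)\to\mathrm{KL}(Q'\|P)$.

It follows that $w=w(\theta_n,r_n)$ exists and that $\limsup\mathrm{KL}(w\|u)\le\mathrm{KL}(Q\|P)$. By Slater's condition, $w=w^{\theta_n,\ell_n}$ for a multiplier $\ell_n$, which is positive because $u$ is infeasible. The multipliers are bounded, since
$$\ell_n\{r_n-G(\theta_n,\nu_{w'})\}\le\mathrm{KL}(w'\|u).$$

The measures $\nu_w$ have bounded second moments by (2.2). By lower semicontinuity, any weak limit $\nu$ satisfies $G(\theta,\nu)\le r$ and $\mathrm{KL}(\nu\|P)\le\mathrm{KL}(Q\|P)$. Thus $\nu_w\to Q$ by (S.14).

Now apply Lemma S2, and pass to a subsequence on which $\ell_n\to\ell_\infty$ and $f_n\to f$ locally uniformly. Testing $\nu_w=e^{-\ell_nf_n}P_n$ against continuous functions of compact support gives $Q=e^{-\ell_\infty f}P$. By (S.9),
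$$M_n(\theta_n)=\ell_nP_nf_n\to\ell_\infty Pf=\mathrm{KL}(P\|Q).$$
The limit does not depend on the subsequence. ∎

**Lemma S7.** *For every $r\in(3/2,2)$, the function $M(\cdot,r)$ has a non-zero derivative at $\theta_0$.*

*Proof.* Near $\theta_0$ we have $\chi=1$, so $\rho$ is constant. By symmetry we may assume $\theta_0>1/2$. At $\theta_0$, (S.13) gives $t_j\in(1/2,1)$ and
$$2\ell\sigma_{0j}^2=\frac{1-t_j^2}{t_j(t_j-1/2)} .$$
The right side is decreasing in $t_j$, so $t_1<t_2$.

The Jacobian of (S.13) in $(s,\ell)$ is a definite diagonal matrix bordered by non-zero multiples of $s-m$. It is invertible, so $(s,\ell)$ is differentiable in $\theta$. Let a dot denote $-4\,d/d\theta$ at $\theta_0$, so that $\dot m=(-1/\sigma_{01},\,1/\sigma_{02})$. Put
$$d_j=s_j-m_j=\sigma_{0j}(t_j-\tfrac12),\qquad E(t)=4t-1-t^2,\qquad\beta(t)=\frac{2t(1-t^2)}{E(t)} .$$
Then $\beta_j=\beta(t_j)$ equals $2\ell/(2\ell+s_j^{-2}+\sigma_{0j}^{-2})$. Differentiating (S.13) gives
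$$\dot s_j=\beta_j\big(\dot m_j-d_j\dot\ell/\ell\big),\qquad\sum_jd_j(\dot s_j-\dot m_j)=0 .$$
Also $\partial\,\mathrm{KL}(P\|Q)/\partial s_j=-2\ell d_j/t_j^2$. Eliminating $\dot\ell$ yields
$$-\frac{\dot M}{2\ell}=\kappa\{\phi_1(t_2)-\phi_1(t_1)\}+\phi_2(t_2)-\phi_2(t_1),$$
where
$$\phi_1=(1-\beta)(t-\tfrac12),\qquad\phi_2=\frac{\beta\,(t-\frac12)}{t^2},\qquad\kappa=\frac{\sum_j\beta_jd_j^2/t_j^2}{\sum_j\beta_jd_j^2}\ge1 .$$
It is therefore enough to show that $\phi_1$ and $\phi_1+\phi_2$ are strictly increasing on $[1/2,1]$.

The function $N(t)=(2t-1)/E(t)$ is non-negative and increasing there, since $N'=2(t^2-t+1)/E^2$. We have
$$\phi_1=(1+t^2)(t-\tfrac12)N,\qquad\phi_1+\phi_2=t-\tfrac12+\frac{(1-t^2)^2}{t}N .$$
The first function is a product of non-negative increasing factors. For the second, use $(1-t^2)(1+3t^2)\le4/3$ and $E(t)\ge(5t-1)/2$:
$$(\phi_1+\phi_2)'\ge1-\frac{(1-t^2)(1+3t^2)}{t^2}N\ge1-\frac{8(2t-1)}{3t^2(5t-1)}=\frac{(3t-2)^2(15t+17)+4}{27t^2(5t-1)}>0 .$$
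Hence $\dot M<0$. ∎

**Lemma S8.** *In Model B, $M(1/2,3/2)<3/2-\log2$.*

*Proof.* Here $\chi=15/16$, $m_1=m_2=\sqrt{15/128}$ and $\rho=\sqrt3/8>0.2$. The point $(m_1+0.2,\,m_2)$ is therefore feasible. For $\theta_0\in[0.8,0.9]$, its coordinates divided by $\sigma_{01}$ and $\sigma_{02}$ lie in $[0.57,0.61]$ and $[0.76,1.09]$. On these intervals $J<0.23$ and $J<0.07$ respectively. The optimal ratios thus satisfy
$$J(t_1)+J(t_2)<0.30<\log2-\tfrac38=J(1/2).$$
In particular, both $t_j$ exceed $1/2$.

The derivative of $J(1/t)$ is $J'(t)/t^2$. Hence $J(1/t)/J(t)$ is the average of $y^{-2}$ over $y$ between $t$ and 1, with weight $|J'(y)|$. This average is decreasing in $t$. It follows that
$$M(1/2,3/2)=\sum_jJ(1/t_j)\le\frac{J(2)}{J(1/2)}\sum_jJ(t_j)<J(2)=\tfrac32-\log2 .$$
∎
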